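# ON REPRESENTING PARAMETRIC QUADRATIC PROGRAMS BY PARAMETRIC LINEAR PROGRAMS OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a convex quadratic program with $n$ variables, $m$ inequality constraints and arbitrary real data. Let its linear cost and right hand side depend affinely on one parameter, and let it be solvable on a compact interval. If the optimal solution of least norm is continuous there, it is part of the unique optimal solution of a single linear program in which the parameter enters only the right hand side. The numbers of variables and constraints of this program are bounded by a polynomial in $m+n$ alone. If the solution has jumps, the same holds outside an arbitrarily small neighbourhood of them.

For strictly convex programs the result extends to any number of parameters in a compact set, provided that the right hand side is fixed or the active constraints are linearly independent. It also holds for positive definite linear complementarity problems with all right hand sides at once. These are existence results: no bound is given on the magnitude of the coefficients or on the time needed to find them.

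AMS Subject Classification: 90C31, 90C20, 90C33

Key Words: Parametric programming, Quadratic programming, Linear complementarity, Compact formulations

## SIGNIFICANCE AND EXPLANATION

Parametric linear and quadratic programs are solved by nearly the same methods, and both have piecewise linear solutions. One may therefore ask whether a quadratic objective can produce a solution path that no linear program of comparable size produces.

Two ways of passing to a linear program are known. One can list the linear pieces, but there may be exponentially many. One can approximate the quadratic term by a polyhedral one, but then the answer is inexact and the size grows with the accuracy and the condition of the data.

For a continuous path of least norm solutions over a compact interval, neither loss is necessary. One linear program reproduces the path exactly, degenerate critical values included, and its size depends only on the dimensions.

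## 1. Introduction

Ritter [13] treats linear and convex quadratic programs whose cost and right hand side vary with a parameter by one algorithm, which produces the optimal solution piece by piece. The number of pieces can be exponential in both cases [12], [7]. We show that the two kinds of problem are related more closely than by a common algorithm.

Our main result is that a continuous path of least norm solutions over a compact interval is a projection of the solution path of a linear program. This program has a fixed matrix and a fixed objective, and its size is polynomial in the dimensions, for all real data. For strictly convex problems any compact set of parameter vectors is allowed, if the feasible set is fixed or the active gradients are independent. For example, on any bounded region the Euclidean projection onto a polyhedron is given exactly by one linear program of polynomial size.

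The closest earlier results are the following.

- Hempel, Goulart and Lygeros [8] obtain every continuous piecewise affine function from a parametric linear program. Their program is built from the list of pieces.
- Ben-Tal and Nemirovski [2] approximate convex quadratic constraints to accuracy $\varepsilon$ by linear systems whose size grows like $\log(1/\varepsilon)$.
- Mangasarian [11] solves the complementarity problems of a special class of matrices, which includes the $Z$-matrices, by a single linear program.
- Exact branch-free formulas of polynomial size are known for maximum flows [9] and for the optimal values of assignment and matching problems [17]. There the linear pieces have integer coefficients.

For separable quadratic programs, the related question of running times independent of part of the data is studied in [4].

The proof rests on an algorithm for positive definite complementarity problems that takes a number of steps polynomial in the dimension. It calls linear programs, but it never multiplies two real numbers computed from the right hand side. This restriction allows all its steps to be merged into one linear program.

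Section 2 fixes the notation. Section 3 contains the facts on which the algorithm is based. Section 4 gives the algorithm and turns it into an approximate representation whose size is independent of the accuracy. Section 5 makes the representation exact and ends with the main theorem.

## 2. Statement of the problem and preliminary lemmas

A prime denotes transposition, $|\cdot|$ the maximum norm and $\|\cdot\|$ the Euclidean norm. A quantity is called *polynomial* if it is bounded by a fixed polynomial in the dimensions, independently of all data and tolerances.

Let $C$ be a real symmetric positive semidefinite $(n,n)$-matrix and $A$ a real $(m,n)$-matrix with rows $a_i'$. Let $c(t)$ and $b(t)$ be affine functions of $t\in\mathbb R^k$. We study

$$\min\{\,c(t)'x+\tfrac12x'Cx \mid Ax\le b(t)\,\}\tag{2.1}$$

and write $x(t)$ for the optimal solution of least Euclidean norm. If $C$ is positive definite, the optimal solution is a Lipschitz function of $(b,c)$ wherever the problem is feasible [16].

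Let $M$ be a real $(d,d)$-matrix, not necessarily symmetric, with $u'Mu\ge0$ for all $u$. For $z=(u,s)$ and $y$ in $\mathbb R^{2d}$ put

$$Lz=s-Mu,\qquad \Gamma(z)=u's,\qquad \langle y,z\rangle=\sum_{l=1}^d(y_lz_{d+l}+z_ly_{d+l}).$$

Let $F(q)=\{z\ge0\mid Lz=q\}$. The *complementarity problem* asks for $z\in F(q)$ with $\Gamma(z)=0$. Its solutions are the vectors $(p^+,p^-)$, formed by the positive and negative parts of some $p\in\mathbb R^d$, for which

$$\Phi(p):=p^--Mp^+=q.$$

If $M$ is positive definite, $\Phi$ is a bijection with Lipschitz inverse [3], and we write $z^*(q)$ for the solution.

Choose a matrix $B$ with $\|Bz\|^2=u'Mu$. Expanding $\Gamma(y-z)$ gives

$$\Gamma(y)+\Gamma(z)=\langle y,z\rangle+\|B(y-z)\|^2\qquad\text{whenever } Ly=Lz.\tag{2.2}$$

For positive definite $C$, the Kuhn-Tucker conditions of (2.1) form such a problem, with multiplier vector $u$ and

$$M=AC^{-1}A',\qquad q=b+AC^{-1}c,\qquad x=-C^{-1}(c+A'u).\tag{2.3}$$

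We call $\varphi$ an *LP map of size $S$* if there are a real matrix $G$ with at most $S$ rows and columns and an affine function $g(t)$ with the following property. For every $t$ the system $Gw\le g(t)$ has a lexicographically smallest solution, and $\varphi(t)$ consists of fixed components of this solution.

Such systems can be built in blocks. Suppose we append new variables and inequalities, and these have a smallest solution when the old variables take their smallest solution. Then the two solutions together form the smallest solution of the whole system.

A scalar affine function needs one inequality, and the maximum of two numbers needs two. Thus minima, maximum norms, medians and clipping to an interval all have polynomial size. We shall also use blocks

$$\sigma\ge0,\qquad w\ge0,\qquad Gw\le g+\sigma\mathbf 1,\tag{2.4}$$

with $\sigma$ as the first variable. Such a block always has a smallest solution. It has $\sigma=0$ exactly when $Gw\le g$, $w\ge 0$ is solvable. Free variables are written as differences.

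**Lemma 1**

For every LP map there is a vector $\hat c$ such that, for all $t$, the smallest solution is the unique optimal solution of $\min\{\hat c'w\mid Gw\le g(t)\}$.

Proof:

Every nonzero feasible direction at the smallest solution is lexicographically positive. The cone of feasible directions is finitely generated, and only finitely many such cones occur. For small $\varepsilon>0$, the vector $\hat c=(\varepsilon,\varepsilon^2,\dots)'$ has positive product with all their generators. ∎

**Lemma 2**

For every finite set of linear forms on $\mathbb R^d$ there is $\lambda\in(0,1)$ such that no $q$ and no members $f_0,\dots,f_d$ satisfy

$$0<|f_j(q)|\le\lambda|f_{j-1}(q)|,\qquad j=1,\dots,d.$$

Proof:

Fix a nontrivial linear relation for each of the finitely many $(d+1)$-tuples, and evaluate it at $q$. If $\lambda$ is small, the later terms cannot cancel the first term with a nonzero coefficient. ∎

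## 3. Basic properties of positive definite complementarity problems

In Sections 3 and 4 the matrix $M$ is positive definite. Put

$$K=4^d,\qquad \alpha=\frac1{4d^2K},\qquad \beta=\frac{\alpha^2}{100},\qquad \zeta=\frac{\beta}{5d},\qquad \eta=\frac{\zeta}{4d}.$$

The last four numbers are reciprocals of integers with $O(d)$ digits.

A *basic form* is a row of the inverse of a nonsingular $(d,d)$-submatrix of $L$. Every positive component of a vertex of $F(q)$ is the value at $q$ of a basic form.

Let $I$ contain exactly one of $l$, $d+l$ for each $l$. The corresponding columns of $L$ are independent. Let $z^I(y)$ be the vector supported in $I$ with $Lz^I(y)=Ly$, and define the cone

$$\mathcal C(I,i)=\{y\ge0\mid z^I(y)\ge0,\ z^I(y)_i\ge\alpha y_i\}.$$

A vector $y\ge0$ satisfies $z^*(Ly)_i\ge\alpha y_i$ if and only if it lies in $\mathcal C(I,i)$ for some $I$.

Call a positive number *simple* if it equals $|P(M)/Q(M)|$, where $P$ and $Q$ are integer polynomials in the entries of $M$, each of degree at most $D$ and with absolute coefficient sum at most $2^D$. We fix a polynomial $D$ so large that the following numbers are simple whenever they are finite and nonzero.

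a) The numbers $\tau v_j/v_l$ and their reciprocals, where $v$ spans an extreme ray of a cone $\mathcal C(I,i)$ and $\tau\in\{\eta,2\eta,\dots,1\}$.

b) The absolute ratio of the coefficients of $f_a$ in two basic forms, when both are expanded in the same independent basic forms $f_1,\dots,f_r$.

This is possible by Cramer's rule. Each number is a quotient of determinants of order at most $2d$, whose entries are formed from minors of $L$ and rationals with $O(d)$ digits.

Simple numbers can be arbitrarily large or small. Nevertheless they can be approximated by an ordered list with a short description. The first half of the next proof is a quantitative version of the fact that the rational rank of a valuation is bounded by the transcendence degree. The second half is the decomposition of Frank and Tardos [6], applied to logarithms.

**Lemma 3**

There are a polynomial $J$ and positive numbers $g_0,\Lambda_0,\dots,\Lambda_{J-1}$ with the following properties. For $j=\sum_{e<J}j_e2^e$ with $j_e\in\{0,1\}$, put $g_j=g_0\prod_e\Lambda_e^{j_e}$. Then

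i) $g_j$ is increasing in $j$;

ii) for every simple number $a$, some $g_j$ lies in $[a/(1+\eta),a]$.

Proof:

Choose a polynomial $r$ with $2^r>V:=(rD+1)^{d^2}$. Put $H=2^{rD}$ and $R=VH^V$. Call a sequence of simple numbers $a_i$ *spread* if no product $\prod a_i^{e_i}$ with $e_i\in\{0,\pm1\}$, $e\ne0$, lies in $[1/R,R]$.

Suppose $a_i=|P_i(M)/Q_i(M)|$, $i=1,\dots,r$, were spread. Consider the $2^r$ polynomials

$$\prod_{i\in S}P_i\prod_{i\notin S}Q_i,\qquad S\subset\{1,\dots,r\}.$$

They do not vanish at $M$, have coefficient sums at most $H$, and lie in a space of dimension at most $V$. By Cramer's rule, any $V+1$ of them satisfy a nontrivial integer relation with coefficients at most $H^V$ in absolute value. Among the polynomials occurring in this relation, the largest absolute value at $M$ is at most $R$ times the second largest. This contradicts the definition of a spread sequence.

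Take a spread sequence of maximal length. Its length is less than $r$, and every simple number is within a factor $R$ of a product $\prod a_i^{e_i}$ with $e_i\in\{0,\pm1\}$.

Let $h=\log(1+\eta)$. Form a vector $y$ from the numbers $\log a_i$ and the numbers $h,2h,4h,\dots$, continued until $\log R+h$ is exceeded. Its length $\ell$ is polynomial. For each simple $a$ there is $e\in\{0,\pm1\}^\ell$ with $e'y\in[\log a-h,\log a]$.

Put $E=8\ell$ and $y^1=y$. As long as $y^i\neq0$, Dirichlet's theorem gives an integer $1\le N_i\le E^\ell$ and an integer vector $v^i$ with

$$\big|\,N_iy^i/|y^i|-v^i\,\big|\le1/E.$$

Put $\gamma_i=|y^i|/N_i$ and $y^{i+1}=y^i-\gamma_iv^i$. Zero components of $y^i$ stay zero, and its components of largest absolute value become zero. After at most $\ell$ steps we therefore have

$$y=\sum_i\gamma_iv^i,\qquad |v^i|=N_i,\qquad N_{i+1}\gamma_{i+1}\le\gamma_i/E.$$

Let $K_i$ be the power of two in $(\ell N_i,2\ell N_i]$. Each $e'y$ is a sum $\sum k_i\gamma_i$ with integers $-K_i\le k_i<K_i$. Since

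$$\sum_{l>i}2K_l\gamma_l\le4\ell\sum_{l>i}N_l\gamma_l\le 8\ell\gamma_i/E=\gamma_i,$$

these sums increase with the lexicographic order of $(k_1,k_2,\dots)$. Let the digits of $j$ be the concatenated binary digits of the numbers $k_i+K_i$, and let $g_j=\exp\sum k_i\gamma_i$. The number of digits is polynomial. ∎

**Lemma 4**

For fixed $q$, the positive components of all vertices of $F(q)$ can be divided into at most $d$ classes, such that the ratio of two numbers in one class is within a factor $d$ of a simple number.

Proof:

Consider the basic forms $f$ with $f(q)\ne0$. Among them choose a basis $f_1,\dots,f_r$ of their span for which the forms $f_a/f_a(q)$ have maximal absolute determinant (a barycentric spanner [1]). If $f=\sum\xi_af_a$, Cramer's rule gives $|\xi_af_a(q)|\le|f(q)|$ for all $a$. For some $a$ we also have $|f(q)|\le d\,|\xi_af_a(q)|$. Assign $f(q)$ to this class $a$, and use b). ∎

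Next we replace a vector $z\ge0$ by a vector whose components are products of the $g_j$. For $i,l$ in the support of $z$, let $\gamma_{il}$ be the largest $g_j\le z_i/z_l$, or $0$ if there is none. Let $\tilde z_i$ be the largest product $\gamma_{ii_1}\gamma_{i_1i_2}\cdots$ along a walk in the support that starts at $i$. The empty product is $1$. Outside the support put $\tilde z_i=0$.

Closed walks have product at most $1$, so the maximum is attained on a path. The vector $\tilde z$ has the same support as $z$, and $\tilde z_i\ge\gamma_{il}\tilde z_l$. By Lemma 3, for every simple $a$,

$$z_i\ge az_l\quad\text{implies}\quad(1+\eta)\tilde z_i\ge a\tilde z_l.\tag{3.1}$$

No multiple of $\tilde z$ need be close to $z$ componentwise. The following property takes the place of closeness.

**Lemma 5**

If one of the cones $\mathcal C(I,i)$ contains $z$, then it contains a vector $\hat z$ with $(1-\zeta)\tilde z\le\hat z\le(1+\zeta)\tilde z$.

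Proof:

Write $z$ as a sum of at most $2d$ nonzero vectors on extreme rays of the cone. Let $v$ be one of them, so that $0\le v\le z$. Let $l$ maximize $v_l/z_l$ on the support of $z$. For $j$ in this support put

$$\phi=\frac{v_jz_l}{v_lz_j}\in[0,1],\qquad\tilde\phi=\frac{v_j\tilde z_l}{v_l\tilde z_j}.$$

Let $\tau\in\{\eta,\dots,1\}$. By a) and (3.1), $\phi\ge\tau$ implies $\tilde\phi\ge\tau/(1+\eta)$, and $\phi\le\tau$ implies $\tilde\phi\le(1+\eta)\tau$. Hence $|\tilde\phi-\phi|\le2\eta$.

The vector $\hat v=(\tilde z_l/z_l)v$ lies in the cone and satisfies

$$\left|\frac{\hat v_j}{\tilde z_j}-\frac{v_j}{z_j}\right|=\frac{v_l}{z_l}\,|\tilde\phi-\phi|\le2\eta.$$

The sum $\hat z$ of these vectors has the required property, because $4d\eta=\zeta$. ∎

We use the theorem of [2] in the following form. For $0<\varepsilon\le1$ there is a homogeneous linear system of size $O(r\log(2/\varepsilon))$ whose solution set has a projection lying between the cones $\{\|v\|\le\tau\}$ and $\{\|v\|\le(1+\varepsilon)\tau\}$, where $v\in\mathbb R^r$. Apply this to $\|(2w,\pi-1)\|\le\pi+1$ with $\varepsilon=\beta/(d+2)^2$. We obtain a projection $\Pi$ of a system of polynomial size such that, for $0\le\pi\le d+1$,

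$$\|w\|^2\le\pi\ \Longrightarrow\ (w,\pi)\in\Pi\ \Longrightarrow\ \|w\|^2\le\pi+\beta.$$

Now let $z\in F(q)$ with $\Gamma(z)>0$. Choose $l$ so that $\mu=\tilde z_l\tilde z_{d+l}$ is maximal. Then $0<\Gamma(\tilde z)\le d\mu$. Let $Y$ be the set of all $y\in F(L\tilde z)$ for which some $\pi\ge0$ satisfies

$$\big(B(y-\tilde z)/\sqrt\mu,\ \pi\big)\in\Pi,\qquad\langle y,\tilde z\rangle+\mu\pi\le\Gamma(\tilde z)+\beta\mu.\tag{3.2}$$

Define $i(z)=d+l$ if $Y$ contains a point with $y_l\ge\alpha\tilde z_l/4$, and $i(z)=l$ otherwise.

**Lemma 6**

For $i=i(z)$ we have $z^*(q)_i<\alpha z_i$.

Proof:

The inequality in (3.2) forces $\pi\le d+1$. Therefore (2.2) gives

$$\{y\in F(L\tilde z)\mid\Gamma(y)\le\beta\mu\}\subset Y\subset\{y\mid\Gamma(y)\le2\beta\mu\}.$$

For $y,\bar y\in Y$ it follows, again from (2.2), that

$$y_l\bar y_{d+l}\le\langle y,\bar y\rangle\le4\beta\mu<\alpha^2\mu/16.$$

Thus, in both cases of the definition of $i$,

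$$y_i<\alpha\tilde z_i/4\qquad\text{for all }y\in Y.\tag{3.3}$$

Suppose $z^*(q)_i\ge\alpha z_i$. Then $z$ lies in a cone $\mathcal C(I,i)$. Take $\hat z$ from Lemma 5. The solution $y^*=z^*(L\hat z)$ satisfies $y^*_i\ge\alpha(1-\zeta)\tilde z_i$. Put

$$e=(1+\zeta)\tilde z-\hat z,\qquad y=\frac{y^*+e}{1+\zeta}.$$

Then $0\le e\le2\zeta\tilde z$ and $y\in F(L\tilde z)$. By (2.2),

$$(1-\zeta)\langle y^*,\tilde z\rangle\le\langle y^*,\hat z\rangle\le\Gamma(\hat z)\le(1+\zeta)^2d\mu,$$

so that $\langle y^*,\tilde z\rangle\le2d\mu$. Hence

$$\Gamma(y)\le\langle y^*,e\rangle+\Gamma(e)\le(4\zeta+4\zeta^2)d\mu\le\beta\mu.$$

Thus $y\in Y$. But $y_i\ge\alpha\tilde z_i(1-\zeta)/(1+\zeta)$, contrary to (3.3). ∎

## 4. An algorithm whose operations are linear in the right hand side

The algorithm keeps a sorted list $\ell_0,\dots,\ell_T$ and upper bounds $z^*(q)_i\le\ell_{U_i}$. It guesses that each bound can be lowered by $h_i$ places, and looks for a feasible point under the guessed bounds.

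If there is such a point, Lemma 6 confirms one of the guesses, and the corresponding step length is doubled. If there is none, one of the guesses has passed the true value. We do not learn which one, but its distance from the true value has already been halved.

The list is generated by a set $\mathcal R$ of positive numbers, which is empty at the start.

**Step 1**

Let $\ell_0=0$ and $\ell_T=\infty$. Let $\ell_1\le\dots\le\ell_{T-1}$ be the numbers $\rho g_j/(2dK)$ with $\rho\in\mathcal R$ and $0\le j<2^J$. Set $U_i=T$ and $h_i=0$ for $i=1,\dots,2d$.

**Step 2**

If $U\ge h$, look for $z\in F(q)$ with $z_i\le\ell_{U_i-h_i}$ for all $i$. If one is found, go to Step 3. In every other case set $h=0$ and repeat Step 2.

**Step 3**

As long as there are $i$ and $y\in F(q)$ with $y\le2z$ and $y_i=0<z_i$, replace $z$ by $y$. If then $\Gamma(z)=0$, stop. Otherwise set $i=i(z)$ and go to Step 4.

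**Step 4**

4.1 If some $\ell_j$ lies in $[\alpha z_i,z_i/K)$, replace $(U_i,h_i)$ by $(U_i-h_i-1,\ 2h_i+1)$ and go to Step 2.

4.2 Otherwise add $z_i$ to $\mathcal R$ and go to Step 1.

**Lemma 7**

The algorithm stops with $z^*(q)$ after a polynomial number of steps.

Proof:

Each replacement in Step 3 reduces the support. So there are at most $2d$ of them, and together they increase no component by more than the factor $K$.

The final $z$ is a vertex. Otherwise there is $v\neq0$ with $Lv=0$ and support in that of $z$. Scale it so that $|v_j|\le z_j$ for all $j$ and $v_i=z_i>0$ for some $i$. Then $y=z-v$ permits a further replacement.

Suppose $z_i$ is in the same class of Lemma 4 as some $\rho\in\mathcal R$. By Lemma 3, some $\rho g_j$ lies in $[z_i/(2d),dz_i]$. The corresponding list element lies in $[\alpha z_i,z_i/(2K)]$, and Step 4.1 applies. Hence Step 4.2 is used at most $d$ times, and $T\le d2^J+1$.

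Now consider a period in which the list is fixed. Put $Z_i=\min\{j\mid z^*(q)_i\le\ell_j\}$. In Step 4.1, Lemma 6 gives

$$z^*(q)_i<\alpha z_i\le\ell_j<z_i/K\le\ell_{U_i-h_i}.$$

So the inequality $Z\le U$ is preserved.

Divide the period into phases at the moments when $h$ is reset. Within a phase, $h_i$ equals the decrease of $U_i$ since the phase began, and so $h_i\le T$. A phase therefore uses Step 4.1 at most $2d\log_2(T+1)$ times.

When Step 2 fails, some $i$ satisfies $Z_i>U_i-h_i$, since otherwise $z^*(q)$ would be admissible. At the beginning of the phase, the nonnegative integer $U_i-Z_i$ was then more than twice its present value. This can happen at most $2d(1+\log_2T)$ times. ∎

We now describe the operations that are needed. A *scheme* is a fixed sequence of instructions acting on bits and real registers. The first $d$ registers contain $q$. An instruction does one of the following.

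1. It performs a Boolean operation on bits.
2. It forms a linear combination of registers with fixed real coefficients.
3. It sets a bit according to whether a register is positive.
4. It stores the smallest solution of a system (2.4). Here $G$ is fixed, $g$ consists of registers, and each row of $G$ is kept or deleted according to a bit.

The *size* of a scheme is the number of instructions plus the numbers of rows and columns of all the matrices $G$.

**Lemma 8**

There is a scheme of polynomial size that computes $z^*(q)$ for every $q\ne0$.

Proof:

Instruction 4 can choose between two registers according to a bit. Thus loops of polynomial length can be unrolled, and all integer bookkeeping can be done by Boolean circuits.

Suppose the digits of $j$ are stored as bits. Multiplication by $g_j/g_0$ is expressed by a chain of $J$ equations. The $e$-th equation is $w_{e+1}=\Lambda_ew_e$ or $w_{e+1}=w_e$, according to $j_e$. The same works for $g_j^{-1/2}$, and for products of polynomially many such numbers. These products may therefore multiply registers, and they may serve as coefficients of the unknowns in instruction 4. Two products are compared by applying both to the register $|q|>0$.

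The list in Step 1 is never stored. It is the union of at most $d$ increasing sequences. With ties broken by the number of the sequence, the rank of an element is found by at most $d$ binary searches. The element of a given rank is then found by a further binary search in each sequence. This implements Steps 1 and 4.

Steps 2 and 3 solve linear systems with registers on the right hand side. The test $\Gamma(z)=0$ depends only on the support of $z$.

It remains to find $i(z)$. The numbers $\gamma_{il}$ are found by binary search, comparing $g_jz_l$ with $z_i$. The Bellman-Ford algorithm gives each nonzero $\tilde z_i$ as a product of fewer than $2d$ of the $g_j$. The coefficients and right hand sides of the system that defines $i(z)$ are fixed linear combinations of products of the kind above. After its right hand sides are multiplied by $|q|$, one instruction 4 tests this system. ∎

To remove the tests we take a median of slightly shifted copies. This device is used for approximation by linear arithmetic circuits in [5]. Here the size has to be independent of the accuracy.

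**Lemma 9**

For every $\varepsilon>0$ there is an LP map $\Psi$ of polynomial size, the bound being independent of $\varepsilon$, with $|\Psi(q)-\Phi^{-1}(q)|\le\varepsilon|q|$ for all $q$.

Proof:

Instruction 4 returns a vertex. By induction, every register of the scheme always contains either $0$ or the value at the input of one of finitely many nonzero linear forms $f$. Choose $\xi$ with $|\xi|=1$ and $f(\xi)\ne0$ for all these forms. Take $\lambda$ from Lemma 2 for the forms $f/f(\xi)$, and let $0<\theta\le\lambda/3$.

Put $r=|q|$ and

$$q^j=q+\theta^jr\xi,\qquad j=1,\dots,2d+1.$$

Assume $r>0$. Call $j$ *bad* if $|f(q^j)/f(\xi)|<\theta^jr/2$ for some $f$. Then $|f(q)/f(\xi)|$ lies between $\theta^jr/2$ and $3\theta^jr/2$. By Lemma 2, at most $d$ indices are bad.

For each $j$ we imitate the scheme on the input $q^j$. The bits $0$ and $1$ are represented by the numbers $0$ and $r$, and $N$ is a large constant.

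- Conjunction becomes the minimum, and negation becomes $v\mapsto r-v$.
- The test of a register $y$ becomes $\min\{r,\max\{0,Ny\}\}$.
- In instruction 4 all rows are kept. If the bit of a row is represented by $v$, then $N(r-v)$ is added to its right hand side.

Each block has a smallest solution for all inputs, so we obtain an LP map of polynomial size.

If $j$ is not bad and $N$ is large, the imitation is exact, by induction on the instructions. Indeed, a tested register is either $0$ or at least $r/N$ in absolute value. In instruction 4, the imitated feasible set is contained in the true one. It contains the true smallest solution, because all registers are bounded by a constant times $r$.

Thus at least $d+1$ copies return $\Phi^{-1}(q^j)$. For small $\theta$, these vectors are within $\varepsilon r$ of $\Phi^{-1}(q)$. So is the componentwise median $\Psi(q)$ of all the copies. For $q=0$ every block returns $0$. ∎

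## 5. Exact representations

We again allow $M$ to be semidefinite. Let $X(q)$ be the set of $u$-parts of the solutions for $q$, and let dist denote Euclidean distance.

The next proof alternates proximal steps [14] with a linear program. As in Tardos's method [15], a bounded number of accurate approximations yields an exact solution. Here this must be achieved without branching.

**Lemma 10**

Let $\mathcal Q$ be a set of vectors $q$ with $X(q)\ne\emptyset$. Assume that there are $\kappa,\delta>0$ such that

$$\operatorname{dist}(p^+,X(q))\le\kappa|q-\Phi(p)|\tag{5.1}$$

whenever $q\in\mathcal Q$ and $|q-\Phi(p)|\le\delta|q|$. Then there is an LP map $p(q)$ of polynomial size with $\Phi(p(q))=q$ for all $q\in\mathcal Q$.

Proof:

Some solution is a vertex of $F(q)$. After enlarging $\kappa$, we may therefore assume that (5.1) also holds for $p=0$. We start with $p=0$ and repeat the following round, in which $e=q-\Phi(p)$.

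Let $\Phi_\varepsilon(p)=\Phi(p)-\varepsilon p^+$. This map belongs to the positive definite matrix $M+\varepsilon I$. Define $\bar p$ by $\Phi_\varepsilon(\bar p)=\Phi_\varepsilon(p)+e$, that is,

$$\Phi(\bar p)-q=\varepsilon(\bar p^+-p^+).$$

For a solution $(u^*,s^*)$ we have $(\bar p^+-u^*)'(\bar p^--s^*)\le0$. Since $M$ is semidefinite, this gives $(\bar p^+-u^*)'(\bar p^+-p^+)\le0$, and hence $\|\bar p^+-p^+\|\le\|u^*-p^+\|$. By (5.1),

$$|q-\Phi(\bar p)|\le\varepsilon\kappa|e|.$$

We now approximate $\bar p$. Let $\kappa_\varepsilon$ be a Lipschitz constant of $\Phi_\varepsilon^{-1}$. Then $v=\bar p-p$ satisfies $|v|\le\kappa_\varepsilon|e|$. Obtain $\hat p$ by clipping each component of $p$ to $[-\kappa_\varepsilon|e|,\kappa_\varepsilon|e|]$. Adding $v$ reverses the sign of no clipped component, either in $p$ or in $\hat p$. Therefore

$$\Phi_\varepsilon(\hat p+v)=\Phi_\varepsilon(\hat p)+e.$$

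The right hand side is bounded by a constant times $|e|$. Apply Lemma 9 to $M+\varepsilon I$ with sufficiently high accuracy. Then the vector $\tilde p=p-\hat p+\Psi(\Phi_\varepsilon(\hat p)+e)$ satisfies

$$\tilde\sigma:=|q-\Phi(\tilde p)|\le2\varepsilon\kappa|e|.$$

The round ends with the smallest solution $(\sigma,u,s)$ of

$$|q-s+Mu|\le\sigma,\qquad0\le u\le(d+2)\tilde p^+,\qquad0\le s\le(d+2)\tilde p^-.\tag{5.2}$$

The new $p$ is $u-s$. Since $u's=0$, its residual has norm $\sigma$.

Delete from (5.2) those upper bounds that are positive. The remaining polyhedron lies in the nonnegative orthant, has dimension at most $d+1$, and contains $(\tilde\sigma,\tilde p^+,\tilde p^-)$. This point is a convex combination of at most $d+2$ vertices plus a nonnegative vector. So one vertex is componentwise at most $d+2$ times the point, and this vertex satisfies (5.2). Its first component is $f(q)$, where $f$ belongs to a finite set of linear forms depending only on $M$. Hence

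$$\sigma\le f(q)\le2(d+2)\varepsilon\kappa|e|.$$

Take $\lambda$ from Lemma 2 for this set, and choose $\varepsilon$ with $2(d+2)\varepsilon\kappa\le\min\{\lambda,\delta\}$. Then (5.1) applies in every round, and the values $f(q)$ of successive rounds decrease at least by the factor $\lambda$. By Lemma 2, one of the first $d+1$ values is zero. From that round on the residual is zero. ∎

**Lemma 11**

Let $C$ be positive definite, and let (2.1) be feasible for all $t$ in a compact set $\mathcal T$. Assume that $b(t)$ is constant, or that for each $t\in\mathcal T$ the gradients of the constraints active at $x(t)$ are linearly independent. Then the matrix $M$ and the vectors $q$ given by (2.3) for $t\in\mathcal T$ satisfy the assumption of Lemma 10.

Proof:

The vectors $q$ are bounded. So it suffices to prove (5.1) when $e=q-\Phi(p)$ is smaller than some constant. All $O$-constants below are independent of $t$ and $p$.

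The vector $u=p^+$ is a multiplier for the problem with right hand side $b-e$. Let $u^*\in X(q)$. By Lipschitz continuity the two optimal solutions differ by $O(|e|)$, and so

$$A'(u-u^*)=O(|e|).\tag{5.3}$$

Let $I$ be the support of $u$, and let $I^*$ be the active set at $x(t)$. All constraints in $I\cup I^*$ have slack $O(|e|)$ at $x(t)$.

*Case 1: the active gradients are independent.* By compactness, the gradients in $I\cup I^*$ are independent when $|e|$ is small. Then (5.3) gives $u-u^*=O(|e|)$.

*Case 2: $b$ is constant.* If some constraints are never active together, the minimum of their total slack over the feasible set is positive. For small $|e|$ there is therefore a feasible $y$ at which all of $I\cup I^*$ is active. Let $y^*$ be a feasible point with active set exactly $I^*$. Choose both points to depend only on $I$ and $I^*$.

The number $a_i'(y-y^*)$ is zero for $i\in I^*$ and positive for $i\in I\setminus I^*$. Multiplying (5.3) by $y-y^*$ shows that $u_i=O(|e|)$ for $i\notin I^*$. Thus $u$ violates the system

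$$X(q)=\{v\ge0\mid A'v=A'u^*,\ v_i=0\text{ for }i\notin I^*\}$$

by $O(|e|)$. By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most the violation times a constant depending only on the matrix. This proves (5.1). ∎

For one parameter, no assumption on degeneracy or strict convexity is needed. We first treat parameter values away from the critical ones.

**Lemma 12**

Let $k=1$, and let (2.1) be solvable on $\mathcal T=[\underline t,\bar t]$. Extend $x(t)$ by the constants $x(\underline t)$ and $x(\bar t)$ on the two sides of $\mathcal T$.

i) There is a finite set $\mathcal Z$, containing $\underline t$ and $\bar t$, such that $x(t)$ is affine on each interval of $\mathbb R\setminus\mathcal Z$.

ii) For every $\omega>0$ there is an LP map $\varphi$ of polynomial size with $\varphi(t)=x(t)$ whenever $\operatorname{dist}(t,\mathcal Z)\ge\omega/3$.

Proof:

i) Let $I$ be the active set at $x(t)$, and consider

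$$A_Ix=b_I(t),\qquad Cx+c(t)+A_I'u=0,\qquad x=Cy+A_I'v.\tag{5.4}$$

The first two equations describe the minimizers of the objective subject to $A_Ix=b_I(t)$. They form an affine space through $x(t)$ with direction $\ker C\cap\ker A_I$. Its points near $x(t)$ are optimal for (2.1), so $x(t)$ is its point of least norm. The third equation expresses exactly this.

Hence (5.4) is solvable and determines $x=x(t)$. The values of $t$ with a given active set form a semialgebraic set, and on it $x(t)$ is affine. We may thus choose $\mathcal Z$ so that $I$ is constant between consecutive points.

ii) Let $\mathcal T_0$ be the compact set of all $t\in\mathcal T$ with $\operatorname{dist}(t,\mathcal Z)\ge\omega/3$. On $\mathcal T_0$ the function $x(t)$ is continuous, and its positive slacks are at least some $3\gamma>0$.

Let $f$ be the objective of (2.1), and put $V(x)=\|(Ax-b(t))^+\|$. Let $x_\varepsilon(t)$ minimize

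$$f(x)+\frac{\varepsilon}{2}\|x\|^2+\frac1{2\varepsilon^2}V(x)^2.$$

Choose bounded multipliers $u^*$ for $x(t)$, for instance basic ones. Then $f(x)\ge f(x(t))-\|u^*\|V(x)$ for all $x$. Comparing the penalized objective at $x_\varepsilon(t)$ and at $x(t)$ gives

$$\|x_\varepsilon(t)\|^2\le\|x(t)\|^2+\varepsilon\|u^*\|^2.$$

Let $\varepsilon_j\to0$ and $t_j\to t$ in $\mathcal T_0$. The same comparison shows that every limit point of $x_{\varepsilon_j}(t_j)$ is feasible and optimal for $t$. Its norm is at most $\|x(t)\|$, so it equals $x(t)$. Thus $x_\varepsilon\to x$ uniformly on $\mathcal T_0$.

Put $C_\varepsilon=C+\varepsilon I_n$. The optimality condition for $x_\varepsilon$ reads $x_\varepsilon=-C_\varepsilon^{-1}(c+A'u)$, where $u$ solves the complementarity problem with

$$M=AC_\varepsilon^{-1}A'+\varepsilon^2I_m,\qquad q=b+AC_\varepsilon^{-1}c.$$

This matrix is positive definite. By Lemma 9, some LP map $\tilde s(t)$ of polynomial size approximates the slack vector $b(t)-Ax(t)$ within $\gamma$ on $\mathcal T_0$.

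With a large constant $N$, append a block (2.4) for the system

$$|a_i'x-b_i(t)|\le N(\tilde s_i-\gamma)^+,\qquad |u_i|,\,|v_i|\le N(2\gamma-\tilde s_i)^+,\qquad i=1,\dots,m,$$

$$Cx+c(t)+A'u=0,\qquad x=Cy+A'v.$$

For $t\in\mathcal T_0$ this system implies (5.4), and its nonzero bounds are at least $N\gamma$. Since (5.4) has solutions that are bounded on $\mathcal T_0$, the system is solvable for large $N$. Its $x$-part is $x(t)$.

Finally, clip the result componentwise to within $N(t-\underline t)^+$ of $x(\underline t)$, and then to within $N(\bar t-t)^+$ of $x(\bar t)$. For large $N$ this changes nothing on $\mathcal T_0$, and it gives the required constants outside $\mathcal T$. ∎

The main result now follows.

**Theorem**

There is a polynomial $P$ such that the following statements hold for all real data. In each of them the linear program has a fixed matrix and objective, a right hand side that is affine in the parameter, and exactly one optimal solution for every value of the parameter.

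i) Let $k=1$, let (2.1) be solvable on a compact interval $\mathcal T$, and let $\delta>0$. There is a linear program with at most $P(m+n)$ variables and constraints such that $n$ fixed components of its optimal solution equal $x(t)$ for every $t\in\mathcal T$ at distance at least $\delta$ from the discontinuities of $x$. If $x$ is continuous on $\mathcal T$, in particular if $C$ is positive definite, this holds for all $t\in\mathcal T$.

ii) Let $k$ be arbitrary, let $C$ be positive definite, and let (2.1) be feasible on a compact set $\mathcal T$. Assume that $b(t)$ is constant, or that the active gradients at $x(t)$ are linearly independent for each $t\in\mathcal T$. Then such a linear program yields $x(t)$ for all $t\in\mathcal T$.

iii) Let $M$ be a positive definite $(d,d)$-matrix, not necessarily symmetric. There is a linear program with parameter $q$ and at most $P(d)$ variables and constraints such that $2d$ fixed components of its optimal solution equal $z^*(q)$ for all $q\in\mathbb R^d$.

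Proof:

By Lemma 1 it suffices to give LP maps of polynomial size. Part iii) follows from Lemma 10, since $\Phi^{-1}$ is Lipschitz. Part ii) follows from Lemmas 10 and 11 and formula (2.3).

For part i), choose $\omega<\delta/8$ such that distinct points of $\mathcal Z$ are more than $20\omega$ apart. Take $\varphi$ from Lemma 12. With componentwise medians, define

$$\varphi_h(t)=\operatorname{med}\Big(2\varphi(t+h)-\varphi(t+2h),\ \ 2\varphi(t-h)-\varphi(t-2h),\ \ \tfrac12\big(\varphi(t-h)+\varphi(t+h)\big)\Big).$$

We claim that $\operatorname{med}(\varphi_\omega,\varphi_{3\omega},\varphi_{4\omega})$ is the required map.

Let $t$ have distance at least $\delta$ from the discontinuities. The map $\varphi$ is evaluated at the twelve points $t\pm j\omega$, $j\in\{1,2,3,4,6,8\}$. At most one of them is closer than $\omega/3$ to $\mathcal Z$. So for at least two of the three values of $h$, all four evaluations are exact. Consider such an $h$.

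On $[t-8\omega,t+8\omega]$, each component $x_i$ is continuous and piecewise affine with at most one breakpoint. It is therefore convex or concave there. Suppose it is convex. Then the first two arguments of the median are at most $x_i(t)$, and the third is at least $x_i(t)$. One of the first two equals $x_i(t)$, because one side of $t$ contains no breakpoint. Hence the median is $x_i(t)$. The concave case is symmetric.

Two of the three vectors $\varphi_h(t)$ thus equal $x(t)$, and so does their median. ∎

The jumps in i) cannot be included, since the unique optimal solution of a linear program depends continuously on its right hand side. We do not know whether the assumption on the constraints in ii) can be dropped when $k\ge2$.
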